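# Optimal Locally Private Mean Estimation without Unbiasedness

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider non-interactive estimation of the mean of $n$ unit vectors in $\mathbb R^d$ under $\varepsilon$-local differential privacy. Asi, Feldman and Talwar proved that PrivUnit has the smallest error among unbiased protocols. We remove the unbiasedness assumption in the regime $1\ll\varepsilon\ll d$, for every number of users, and find that the optimal randomizer changes.

Let $t=2n\varepsilon/d$. With its best aggregation method, PrivUnit has squared error $(1+o(1))/(1+t)$. We show that the optimum over all rotation-invariant randomizers and all aggregation methods is $(1+o(1))D$, where
$$\frac1D-D+\log D=t .$$
It is attained by a new randomizer that hides informative vectors among decoys. For unrestricted non-interactive protocols, this formula gives the required value of $t$ to within $0.62$ at every error level. For $t\le\log 2$ we also determine their optimal error, which is $e^{-t}+o(1)$.

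## 1 Introduction

Many private learning systems repeatedly average vectors held by users who do not trust the server. In the local model each user randomizes her vector before sending it. The added noise often dominates the error, so its constant factor determines how many users are needed.

For $n$ unit vectors in $\mathbb R^d$ and $\varepsilon\le d$, the optimal squared error has order $\min\{1,d/(n\min(\varepsilon,\varepsilon^2))\}$ [DJW18, BDF+18, DR19]. Asi, Feldman and Talwar [AFT22, Theorem 2] went beyond rates. They proved that averaging the outputs of PrivUnit [BDF+18], with tuned parameters, is exactly optimal among *unbiased* non-interactive protocols.

Unbiasedness lets their proof reduce to a single user. A biased server has more options. If the mean is short, it can shrink its estimate. If the mean is long, the inputs are correlated, and the messages of some users can help it interpret those of the others. We ask what the best protocol is once these options are allowed.

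### 1.1 Our contributions

Put $t=2n\varepsilon/d$, and for $0<D\le1$ define
$$
\psi(D)=\frac1D-D+\log D,\qquad
\psi_0(D)=\begin{cases}\frac1D-2+\log(4D),&D\le\frac12,\\ \log\frac1D,&D\ge\frac12.\end{cases}
$$
Both are decreasing bijections onto $[0,\infty)$, and $0\le\psi-\psi_0<2-\log4<0.62$. The results below hold as $\varepsilon\to\infty$ and $d/\varepsilon\to\infty$, uniformly in $n$.

First, we show that the optimal error for rotation-invariant randomizers, with arbitrary message spaces and aggregation, is $(1+o(1))\psi^{-1}(t)$ (Theorem 1). This family contains PrivUnit and the Gaussian variant PrivUnitG of [AFT22]. The upper bound uses a new randomizer, PrivList.

Second, we show that every non-interactive protocol, even with public randomness and user-specific randomizers, needs $t\ge(1-o(1))\psi_0(D)$ to reach error $D$. This is tight for $D\ge1/2$ (Theorem 2).

Third, we show that PrivUnit needs $t\ge 1/D-1-o(1)$, however its outputs are aggregated (Theorem 3). So PrivList saves $\log(1/D)+O(1)$ in $t$, and no non-interactive protocol saves more than a further $0.62$.

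The table gives the limiting number of users, in units of $d/(2\varepsilon)$.

| Family | Users for error $D$ | $D=\frac12$ | $D=\frac14$ | $D=\frac1{10}$ |
|---|---|---|---|---|
| Unbiased (PrivUnit) | $1/D$ | 2 | 4 | 10 |
| PrivUnit, best aggregation | $1/D-1$ | 1 | 3 | 9 |
| Invariant (PrivList) | $\psi(D)$ | 0.81 | 2.36 | 7.60 |
| All non-interactive | in $[\psi_0(D),\psi(D)]$ | 0.69 | $\ge2$ | $\ge7.08$ |

Unlike the theorem of [AFT22], these formulas are asymptotic. We do not determine the exact error for fixed $\varepsilon$, or for unrestricted protocols with $t>\log2$. We also make no claim of computational efficiency.

### 1.2 Related work

The closest work is [AFT22]. Later papers approach the error of PrivUnit with less communication or computation [FT21, SCB+22, AFN+23]. Isik et al. [ICO+23] study exact optimality under a bit constraint. Park, Yoon and Lee [PYL27] solve the scalar problem for $\varepsilon\le0.712$. Both assume unbiasedness. Sharp constants without that assumption are known for discrete distributions [YB17] and regular parametric models [Ste23], when $n\to\infty$ in a fixed model. The effect studied here appears when $n$ is comparable to $d/\varepsilon$.

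Our decoys are a form of Wyner–Ziv binning [WZ76]. Layering for side information of uncertain quality goes back to Heegard and Berger [HB85]. Binning has been applied to communication-limited mean estimation [MJST20, LW21], and similarity between users is also exploited in [VM26].

Our hard inputs are a spherical version of the Gaussian CEO problem [VB97, Ooh98]. There the correlation is known, whereas our randomizer must handle all inputs at once. Fisher-information lower bounds for local privacy appear in [BCO20]. Our matching lower bound also uses the overlap-concentration method of Barbier and Macris [BM19].

## 2 Problem setting and preliminaries

Let $\mathbb S=\mathbb S^{d-1}$ with $d\ge3$. Message spaces are standard Borel. A randomizer $\mathcal R$ is *$\varepsilon$-DP* if $P(\mathcal R(v)\in E)\le e^\varepsilon P(\mathcal R(v')\in E)$ for all $v,v'\in\mathbb S$ and all events $E$.

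A *non-interactive protocol* may draw a public random variable, independent of the inputs. Given its value, each user $i$ independently applies an $\varepsilon$-DP randomizer to $v_i$ and sends the result $Z_i$. The server computes an estimate $\mathcal A$ from the messages and the public variable. With $\bar v=\frac1n\sum_iv_i$, the error is
$$\mathsf{Err}=\sup_{v_1,\dots,v_n\in\mathbb S}\mathbb E\|\mathcal A-\bar v\|^2 .$$

**Definition 2.1.** A protocol is *invariant* if it uses no public randomness, all users apply the same $\mathcal R$, and $O(d)$ acts measurably on messages so that $\mathcal R(Uv)$ has the law of $U\cdot\mathcal R(v)$. The aggregation method is unrestricted.

Write $\mathsf{Err}^\star$ and $\mathsf{Err}^{\rm inv}$ for the infimum of the error over all protocols and over invariant protocols. Asymptotic statements refer to an arbitrary sequence $(n,d,\varepsilon)$ with
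$$\varepsilon\to\infty,\qquad d/\varepsilon\to\infty. \tag{1}$$
By passing to subsequences, we always assume $t\to t_0\in[0,\infty]$. If $0<t_0<\infty$, then $n\to\infty$ and $n/d\to0$.

**Notation.** Logarithms are natural and $\operatorname{avg}_i=\frac1n\sum_{i=1}^n$. We write $\sigma$ for the uniform measure on $\mathbb S$, and $\nabla,\Delta$ for the spherical gradient and Laplacian. Linear functions have eigenvalue $-(d-1)$, so for smooth $g$ and $w\in\mathbb R^d$,
$$\int\langle\nabla g,w\rangle\,d\sigma=(d-1)\int g(\theta)\langle\theta,w\rangle\,d\sigma(\theta).\tag{2}$$

We use two published estimates.

**Fact 1** [DS01, Theorem II.13]. With probability at least $1-2e^{-x^2/2}$, a $k\times l$ standard Gaussian matrix has norm at most $\sqrt k+\sqrt l+x$ and, if $k\ge l$, least singular value at least $\sqrt k-\sqrt l-x$.

**Fact 2** [Ham93, Theorem 1.1]. If $0<u\le A$ solves $\partial_\tau u=\Delta u$ for $\tau>0$ on a closed manifold of nonnegative Ricci curvature, then $\tau\|\nabla\log u\|^2\le\log(A/u)$.

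We also need the following estimate for PrivUnit.

**Lemma 2.1.** *Suppose $\varepsilon\to\infty$ and $\varepsilon=O(k)$. There is an $\varepsilon$-DP instance of PrivUnit on $\mathbb S^{k-1}$ whose output $u$, scaled to unit length, satisfies $\mathbb Eu=\sqrt\beta\,v$ with $\beta\ge(1-o(1))(1-e^{-2\varepsilon/k})$.*

*Proof.* Give $u$ density proportional to $1+(e^\varepsilon-1)\mathbf 1\{\langle u,v\rangle\ge\gamma\}$, where
$$\gamma+k^{-1/2}=\big(1-e^{-2(\varepsilon-\sqrt\varepsilon)/k}\big)^{1/2}.$$
A coordinate of a uniform unit vector has density at least $c\sqrt k(1-x^2)^{k/2}$, for an absolute constant $c>0$. Integrating over $[\gamma,\gamma+k^{-1/2}]$ shows that the cap has measure at least $ce^{-\varepsilon+\sqrt\varepsilon}$. Thus the law of $u$ is a mixture of the uniform law on the cap, with weight $1-o(1)$, and the uniform law on the sphere. Hence $\sqrt\beta\ge(1-o(1))\gamma$. Since $k^{-1/2}=o(\gamma)$, this proves the lemma. ∎

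Taking $k=d$, the average of the vectors $u_i/\sqrt\beta$ is unbiased and has variance
$$(1/\beta-1)/n\le(1+o(1))/t.\tag{3}$$

## 3 Optimality of PrivList

We define the protocol in Section 3.1 and state its optimality in Section 3.2. Section 3.3 bounds its error. Sections 3.4 and 3.5 prove the lower bounds.

### 3.1 PrivList

For $\gamma>0$ and $q\in[0,1)$, set
$$L=\lceil e^{q\gamma^2/2}\rceil,\qquad\varepsilon'=(1-q)\gamma^2/2+\gamma .$$
On input $v$, the randomizer $\mathrm{List}(\gamma,q)$ outputs $(g_1,\dots,g_L)\in(\mathbb R^d)^L$. Its density relative to the standard Gaussian law is proportional to
$$1+(e^{\varepsilon'}-1)\,\mathbf 1\{\max_k\langle g_k,v\rangle\ge\gamma\}.$$
The normalizing constant does not depend on $v$, so the randomizer is $\varepsilon'$-DP. It is rotation invariant, and for $q=0$ it is PrivUnitG up to scaling.

We call the $g_k$ with the largest $\langle g_k,v\rangle$ the *true vector* $g^*$, and the others *decoys*. Decoys reduce the privacy cost by a factor of about $1-q$. The server can discard them if it knows a direction whose squared correlation with $v$ exceeds $q$. The next lemma, proved in Appendix A.1, makes this precise.

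**Lemma 3.1.** *Fix $q\in[0,1)$ and $\eta>0$. As $\gamma\to\infty$, the following hold uniformly in $d$ and $v$.*

1. *On an extended probability space, $g^*=\gamma(1+\rho)v+\xi$, where $\xi\sim N(0,I_d)$ and $\mathbb E\rho^2=o(1)$.*
2. *Uniformly over fixed unit vectors $c$ with $\langle c,v\rangle^2\ge q+\eta$, the true vector is the unique maximizer of $|\langle c,g_k\rangle|$ with probability $1-o(1)$.*

PrivList sends several lists with increasing values of $q$. For a target error $D\in(0,1)$, let
$$p(q)=\frac1D-\frac1{q+D},\qquad 0\le q\le1-D.$$
To motivate this choice, suppose the inputs have pairwise inner product $s$. Error $D$ then requires observing the mean with inverse noise level $1/D-1/s$. The resulting estimate has squared correlation $q=s-D$ with each input, and $p(s-D)=1/D-1/s$.

**Algorithm 1: PrivList$(D,J,\delta_0)$.**

1. Set $q_j=j(1-D)/J$ for $0\le j\le J$, and $\delta_j=p(q_j)-p(q_{j-1})$ for $1\le j\le J$.
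2. Draw layer $0$ from $\mathrm{List}(\sqrt{\delta_0d/n},0)$.
3. For $1\le j\le J$, independently draw layer $j$ from $\mathrm{List}(\sqrt{\delta_jd/n},q_{j-1})$.
4. Multiply the vectors of each layer $j\ge0$ by $\sqrt{\delta_jn/d}$, and send all layers.

Layers $0$ and $1$ contain one vector each. A *state* is a tuple $(j_1,\dots,j_n)\in\{1,\dots,J\}^n$. A *selection* in that state picks one vector from each of the layers $1,\dots,j_i$ of each user $i$. We write $y_i$ for the sum of the vectors picked for user $i$.

**Algorithm 2: aggregation, given a finite set $\Gamma\subset\mathbb R$ and an integer $T$.**

1. Start from the unique selection in state $(1,\dots,1)$.
2. A *move* is specified by $x\in\Gamma^n$ and a set $I$ of users with $j_i<J$. It computes $c=\operatorname{avg}_ix_iy_i$. For each $i\in I$, it adds to the selection the vector of layer $j_i+1$ that maximizes $|\langle c,\cdot\rangle|$.
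3. For each selection reachable in at most $T$ moves, project $D\operatorname{avg}_iy_i$ onto the unit ball. Call the results *candidates*.
4. Output the candidate nearest to $\delta_0^{-1}$ times the average of the layer-$0$ vectors.

### 3.2 Optimality

**Theorem 1.** *Under (1), uniformly in $n\ge1$,*
$$\mathsf{Err}^{\rm inv}=(1+o(1))\,\psi^{-1}(2n\varepsilon/d).$$

The theorem follows from three propositions.

**Proposition 1.** *Let $D\in(0,1)$ and $\psi(D)<t_0<\infty$. With suitable parameters, Algorithms 1 and 2 form an invariant $\varepsilon$-DP protocol with error at most $D+o(1)$.*

**Proposition 2.** *For all $n\ge1$, $d\ge3$ and $\varepsilon>0$, every non-interactive protocol satisfies*
$$\mathsf{Err}\ge e^{-2n\varepsilon/(d-1)}\qquad\text{and}\qquad\big(\sqrt{\mathsf{Err}}+n^{-1/2}\big)^2\ge\psi_0^{-1}\Big(\frac{2n\varepsilon}{d-1}\Big).$$

**Proposition 3.** *Let $0<t_0<\infty$. If a sequence of invariant protocols has $\limsup\mathsf{Err}<D<1$, then $t_0\ge\psi(D)$.*

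*Proof of Theorem 1.* For $0<t_0<\infty$, combine Propositions 1 and 3. For $t_0=0$, use the first bound of Proposition 2 and the estimate $\mathcal A=0$. For $t_0=\infty$, both $\psi^{-1}(t)$ and $\psi_0^{-1}(t)$ equal $(1+o(1))/t$, and $1/n=o(1/t)$. The second bound of Proposition 2 then matches (3). ∎

### 3.3 The error of PrivList

Fix the inputs. All estimates in this section are uniform over them. In a given state, write $\bar q_i=q_{j_i}$ and $\bar p_i=p(\bar q_i)$. For $x\in\mathbb R^n$, define
$$u(x)=\operatorname{avg}_ix_i\bar p_iv_i,\qquad V(x)=\operatorname{avg}_ix_i^2\bar p_i .$$
A selection is *true* if it consists of true vectors. For such a selection, $u(x)$ and $V(x)$ are the signal and the noise energy of $\operatorname{avg}_ix_iy_i$.

**Lemma 3.2.** *Fix $D,J$ and $B>0$, and let $n/d\to0$. With probability $1-o(1)$, simultaneously for all true selections and all $x\in[-B,B]^n$, the vector $w=\operatorname{avg}_ix_iy_i-u(x)$ satisfies*
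$$\|w\|^2=V(x)+o(1),\qquad\max_k|\langle w,v_k\rangle|=o(1).$$

*Proof.* By Lemma 3.1, the scaled true vector in layer $j$ of user $i$ is
$$\delta_j(1+\rho_{ij})v_i+\sqrt{\delta_jn/d}\;\xi_{ij},\tag{4}$$
with independent standard Gaussian vectors $\xi_{ij}$. The $\rho_{ij}$ contribute to $w$ a vector of norm at most $B\operatorname{avg}_i\sum_j\delta_j|\rho_{ij}|$. This bound has expectation $o(1)$.

The rest of $w$ is $\Xi z/\sqrt d$, where $\Xi$ is the $d\times nJ$ matrix with columns $\xi_{ij}$, $j\ge1$, and $z_{ij}=x_i\sqrt{\delta_j/n}\,\mathbf 1\{j\le j_i\}$. Note that $\|z\|^2=V(x)$. By Fact 1, with probability $1-o(1)$ all singular values of $\Xi/\sqrt d$ are $1+o(1)$, and its projection onto $\operatorname{span}(v_1,\dots,v_n)$ has norm $o(1)$. ∎

The next lemma handles arbitrary configurations of inputs. In every state, either the estimate is already accurate or many users can be decoded further.

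**Lemma 3.3.** *Fix $D$, $J$ and $\mu_0>1$. There are $\eta>0$ and a finite set $\Gamma$ such that, for all inputs and every state, one of the following holds.*

1. $\|\operatorname{avg}_i(1-D\bar p_i)v_i\|^2+D^2\operatorname{avg}_i\bar p_i\le\mu_0D$.
2. *There is $x\in\Gamma^n$ with $\|u(x)\|\ge1/2$ such that at least $\eta n$ users have $j_i<J$ and*
$$\langle u(x),v_i\rangle^2\ge(\bar q_i+2\eta)\big(\|u(x)\|^2+V(x)\big).$$

*Proof.* Put $h_i=1/D-\bar p_i=1/(\bar q_i+D)$. Let $\mu$ be the top eigenvalue of $\operatorname{avg}_ih_iv_iv_i^T$.

Suppose $\mu\le\mu_0$. By Cauchy–Schwarz, $\|\operatorname{avg}_ih_iv_i\|^2\le\mu\operatorname{avg}_ih_i$. The left side of the first alternative is therefore at most $\mu_0D^2\operatorname{avg}_i(h_i+\bar p_i)=\mu_0D$.

Now suppose $\mu>\mu_0$. Let $e$ be a unit top eigenvector, and set $a_i=\langle e,v_i\rangle$ and $x_i=Da_i/\bar q_i$. Then $x_i\bar p_i=h_ia_i$, so $u(x)=\mu e$. With $V=V(x)$,
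$$\mu=\operatorname{avg}_ih_ia_i^2,\qquad V=\operatorname{avg}_i\frac{Dh_ia_i^2}{\bar q_i},\qquad\mu+V=\operatorname{avg}_i\frac{a_i^2}{\bar q_i}.$$
Let $r=\mu^2/(\mu^2+V)$, so that $ra_i^2=\langle u(x),v_i\rangle^2/(\|u(x)\|^2+V)$. Since $\mu>1$, we have $r(\mu+V)\ge\mu$. Since $\bar q_i\le1-D$, we have $V\ge\mu D/(1-D)$, that is, $(1-D)(\mu+V)\ge\mu$. Hence $r'=\min(r,1-D)$ satisfies
$$\operatorname{avg}_i\frac{r'a_i^2}{\bar q_i}\ge\mu>\mu_0 .$$

Each term of this average is at most $1/q_1$. Set $\eta=q_1(\mu_0-1)/6$. Then at least $3\eta n$ terms are at least $(1+\mu_0)/2$, and the corresponding users satisfy $r'a_i^2\ge\bar q_i+3\eta$. For them $\bar q_i<1-D$, so $j_i<J$, and also $ra_i^2\ge\bar q_i+3\eta$.

Finally, round $x$ to a grid $\Gamma\subset[-1/q_1,1/q_1]$. On this cube $u$ and $V$ are bounded and Lipschitz in $\|\cdot\|_\infty$, with constants depending only on $D$ and $J$. Since $\|u(x)\|>1$, a fine enough grid gives the second alternative. ∎

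*Proof of Proposition 1.* **Privacy.** By composition, Algorithm 1 has privacy parameter
$$\frac d{2n}\Big(\delta_0+\sum_{j=1}^J\delta_j(1-q_{j-1})+o(1)\Big).$$
As $J\to\infty$, the sum tends to
$$\int_0^{1-D}\frac{1-q}{(q+D)^2}\,dq=\psi(D)<t_0 .$$
Fix $J$ large and $\delta_0$ small. The parameter is then eventually at most $td/(2n)=\varepsilon$.

**A good candidate exists.** Fix $\mu_0>1$, take $\eta$ and $\Gamma$ from Lemma 3.3, and let $T=\lceil2J/\eta\rceil$. For each state satisfying the second alternative, fix a witness $x$. Let $c=\operatorname{avg}_ix_iy_i$, computed from the true selection in that state.

Say that a user $i$ with $j_i<J$ *fails* in this state if $\langle c,v_i\rangle^2\ge(\bar q_i+\eta)\|c\|^2>0$, but maximizing $|\langle c,\cdot\rangle|$ over layer $j_i+1$ returns a decoy. The layers $j_i+1$ are independent of one another and of the layers that determine $c$. By Lemma 3.1, given $c$, users fail independently, each with probability at most some $\pi=o(1)$. The probability that some state has at least $\eta n/2$ failures is therefore at most
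$$J^n2^n\pi^{\eta n/2}=o(1).$$

Suppose no state has that many failures and the conclusion of Lemma 3.2 holds. Then each user provided by the second alternative satisfies $\langle c,v_i\rangle^2\ge(\bar q_i+\eta)\|c\|^2>0$. At least $\eta n/2$ of them do not fail. The move that advances exactly these users produces another true selection and increases $\sum_ij_i$ by at least $\eta n/2$.

The initial selection is true. So within $T$ moves we reach a true selection whose state satisfies the first alternative. Lemma 3.2 with $x_i\equiv D$ shows that its candidate $c^\circ$ has
$$\|c^\circ-\bar v\|^2\le\mu_0D+o(1).$$

**Choosing a candidate.** There are $e^{O(n)}$ candidates. They lie in the unit ball and are independent of layer $0$. By (4), the vector used in step 4 is $\bar v+\zeta+\zeta'$, where $\zeta\sim N(0,I_d/(\delta_0d))$ and $\mathbb E\|\zeta'\|=o(1)$. The output satisfies
$$\|\mathcal A-\bar v\|^2\le\|c^\circ-\bar v\|^2+4\max_c|\langle c,\zeta\rangle|+4\|\zeta'\|,$$
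where the maximum is over candidates. That maximum has expectation $O(\sqrt{n/d})=o(1)$. The loss never exceeds $4$, so $\mathsf{Err}\le\mu_0D+o(1)$. Letting $\mu_0\downarrow1$ slowly completes the proof. ∎

### 3.4 A lower bound for all protocols

For $s\in(0,1)$, let $T_s$ be the heat operator $e^{\tau\Delta}$ at time $\tau=\log(1/s)/(2(d-1))$. Thus
$$\partial_sT_s=-\frac{\Delta T_s}{2s(d-1)}.\tag{5}$$
Draw $\Theta\sim\sigma$. Given $\Theta$, draw the inputs independently from the kernel of $T_s$ started at $\Theta$. Then $\mathbb E[v_i\mid\Theta]=\sqrt s\,\Theta$ and $\mathbb E\|\bar v-\sqrt s\,\Theta\|^2=(1-s)/n$.

Let $m$ be the posterior mean of $\Theta$ given everything the server sees, and let $\alpha=\mathbb E\|m\|^2$. No estimate of $\sqrt s\,\Theta$ has mean squared error below $s(1-\alpha)$. The triangle inequality gives
$$s(1-\alpha)\le\big(\sqrt{\mathsf{Err}}+\sqrt{(1-s)/n}\big)^2.\tag{6}$$

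Assume for now that there is no public randomness. Let $\nu_i$ be the law of $Z_i$ on a uniform input. By privacy, the message on input $v$ has a jointly measurable density $f_{i,z}(v)\in[e^{-\varepsilon},e^\varepsilon]$ relative to $\nu_i$. Define
$$\ell_i=T_sf_{i,Z_i},\qquad b_i=\nabla\log\ell_i,\qquad K(s)=\sum_iI(\Theta;Z_i)=\sum_i\mathbb E\log\ell_i(\Theta).$$
Here $\ell_i$ is the likelihood of $\Theta$ given $Z_i$. It is smooth, with derivatives bounded uniformly in $Z_i$ and locally uniformly in $s$. This justifies the differentiations below. With $Z=(Z_1,\dots,Z_n)$, conditional independence gives
$$I(\Theta;Z)\le K(s)\le n\varepsilon.$$

The next lemma gives spherical forms of the van Trees and rate–distortion bounds.

**Lemma 3.4.** *We have*
$$K'(s)\ge\frac{d-1}{2s}\cdot\frac{\alpha}{1-\alpha},\qquad I(\Theta;Z)\ge\frac{d-1}2\log\frac1{1-\alpha}.$$

*Proof.* By (5) and integration by parts, $2s(d-1)K'(s)=\sum_i\mathbb E\|b_i(\Theta)\|^2$. Applying (2) to $\prod_i\ell_i$ gives
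$$(d-1)\alpha=\mathbb E\Big\langle m,\sum_ib_i(\Theta)\Big\rangle .$$
Given $\Theta$, the $b_i(\Theta)$ are independent, centered and orthogonal to $\Theta$. Also $\mathbb E[\|m\|^2-\langle m,\Theta\rangle^2]\le\alpha-\alpha^2$. Cauchy–Schwarz now gives the first bound.

For the second, draw $\Theta'$ from the kernel of $T_r$ started at $\Theta$, independently of $Z$ given $\Theta$. Then $\mathbb E[\Theta'\mid Z]=\sqrt r\,m$. The heat kernel is symmetric, so the first bound applies to the single randomizer $\Theta\mapsto Z$, with center $\Theta'$ and parameter $r$. It gives
$$\partial_rI(\Theta';Z)\ge\frac{d-1}2\cdot\frac{\alpha}{1-r\alpha}.$$
Integrate over $r\in(0,1)$ and use $I(\Theta';Z)\le I(\Theta;Z)$. ∎

*Proof of Proposition 2.* For every $s_0\in(0,1)$, Lemma 3.4 yields
$$\frac{2n\varepsilon}{d-1}\ge\log\frac1{1-\alpha(s_0)}+\int_{s_0}^1\Big(\frac1{s(1-\alpha(s))}-\frac1s\Big)ds .$$
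The right side is convex in $\alpha(\cdot)$. By conditioning and Jensen's inequality, the bound also holds with public randomness.

Dropping the integral and letting $s_0\uparrow1$ in (6) gives the first claim. For the second, put $D=(\sqrt{\mathsf{Err}}+n^{-1/2})^2$. We may assume $D<1$. By (6), the right side is at least
$$\log(s_0/D)+(1-s_0)/D+\log s_0.$$
This tends to $\psi_0(D)$ as $s_0\to\min(2D,1)$. ∎

### 3.5 Optimality of PrivList among invariant randomizers

The preceding proof discards the difference $K(s)-I(\Theta;Z)$, which measures redundancy among the messages. For invariant protocols, we show that accuracy at correlation $s$ forces this redundancy to grow with $s$.

Assume the hypotheses of Proposition 3. Replace $\mathcal R$ by $v\mapsto(U,\mathcal R(Uv))$, where each user draws her own Haar-distributed $U\in O(d)$. This preserves privacy. It loses no accuracy, because $U^{-1}\cdot\mathcal R(Uv)$ has the law of $\mathcal R(v)$. Let $f$ and $\nu$ be the density and reference law of the original $\mathcal R$. Now $Z_i=(U_i,z_i)$, and relative to $\mathrm{Haar}\otimes\nu$,
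$$\ell_i(\theta)=(T_sf_{z_i})(U_i\theta).$$

We also reveal a weak observation $Y=\lambda\sqrt d\,\Theta+N$, where $\lambda\in(0,1)$ and $N\sim N(0,I_d)$ is independent of everything else. From now on $m=\mathbb E[\Theta\mid Z,Y]$, and $\theta$ is a fresh sample from the same posterior. Thus $\Theta$ and $\theta$ are i.i.d. given $(Z,Y)$. Set
$$R=\langle\Theta,\theta\rangle,\qquad\alpha=\mathbb ER=\mathbb E\|m\|^2,\qquad\omega(s,\lambda)=\sqrt{\operatorname{Var}R}.$$
Revealing $Y$ can only increase $\alpha$. By (6), eventually $s(1-\alpha)\le D$ for all $s$, with or without $Y$.

Let $\pi_Y$ be the law of $\Theta$ given $Y$, and define
$$\Lambda=\int\prod_i\ell_i\,d\pi_Y,\qquad F(s,\lambda)=\mathbb E\log\Lambda .$$
Then $\Lambda$ is the density of $Z$ given $Y$, so $F\ge0$ and $F=K(s)-I(\Theta;Z\mid Y)$. We have $I(\Theta;Z\mid Y)\ge I(\Theta;Z)-I(\Theta;Y)$ and $I(\Theta;Y)\le\lambda^2d/2$. By Lemma 3.4,
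$$0\le\frac2dF(s,\lambda)\le t-\frac{d-1}d\log\frac sD+\lambda^2.\tag{7}$$

We need two lemmas. The first is proved in Appendix A.2.

**Lemma 3.5.** *For fixed $\lambda_0\in(0,1/3)$, we have $\int_{\lambda_0}^{2\lambda_0}\omega(s,\lambda)\,d\lambda\to0$ uniformly in $s$.*

**Lemma 3.6.** *Fix $s_1\in(D,1)$. There is $C=C(D,s_1,t_0)$ such that, uniformly in $s\in[D,s_1]$ and $\lambda\in(0,1)$,*
$$\frac2d\,\partial_sF\ge\frac{(s-D)^2}{s^2D}-C(\lambda+\omega)-o(1).$$

*Proof of Proposition 3.* Integrate Lemma 3.6 over $s\in[D,s_1]$ and average over $\lambda\in[\lambda_0,2\lambda_0]$. By (7) and Lemma 3.5,
$$t_0\ge\log\frac{s_1}D+\int_D^{s_1}\frac{(s-D)^2}{s^2D}\,ds-2C\lambda_0-4\lambda_0^2 .$$
Let $\lambda_0\downarrow0$ and then $s_1\uparrow1$. The integral tends to $1/D-D+2\log D$, so $t_0\ge\psi(D)$. ∎

*Proof of Lemma 3.6.* Constants may depend on $D,s_1,t_0$. Define
$$S=\sum_i\langle b_i(\Theta),b_i(\theta)\rangle .$$
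We express $\partial_sF$ in terms of $\mathbb ES$, and then bound $\mathbb ES$ from below.

**Step 1: size of the scores.** Fact 2 gives, everywhere on the sphere,
$$\|b_i\|^2\le\frac{4\varepsilon(d-1)}{\log(1/s)}\le\frac{Cd^2}n .$$
In particular $|S|\le Cd^2$. Let $B(\Theta)$ be the matrix with columns $b_i(\Theta)$. Given $\Theta$, these columns are independent, and each has a rotation-invariant law in $\Theta^\perp$. Therefore
$$\mathbb E\|B(\Theta)\|_{\rm op}^4\le\sum_{i,k}\mathbb E\langle b_i(\Theta),b_k(\Theta)\rangle^2\le C^2d^4\Big(\frac1n+\frac1{d-1}\Big)=o(d^4).$$
The matrix $B(\theta)$ has the same law. So for any random vectors $u,w$ of norm at most $2$,
$$\mathbb E\Big|\sum_i\langle b_i(\Theta),u\rangle\langle b_i(\theta),w\rangle\Big|=o(d^2).\tag{8}$$

**Step 2: the derivative of $F$.** For an antisymmetric matrix $M$, let $\partial_{i,M}$ denote differentiation along $U_i\mapsto U_ie^{xM}$ at $x=0$. Then
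$$\partial_{i,M}\log\ell_i(\theta)=\langle M\theta,b_i(\theta)\rangle.$$
For an orthonormal basis $(e_a)$, put $M_{ab}=e_be_a^T-e_ae_b^T$. Expanding in coordinates gives
$$\sum_{a<b}\langle M_{ab}u,w\rangle\langle M_{ab}u',w'\rangle=\langle u,u'\rangle\langle w,w'\rangle-\langle u,w'\rangle\langle u',w\rangle.\tag{9}$$

The spherical Laplacian is the sum of squares of the rotation generators, so $\sum_{a<b}\partial_{i,M_{ab}}^2\ell_i=\Delta\ell_i$. By (5), at fixed $(Z,Y)$,
$$2s(d-1)\,\partial_s\Lambda=-\sum_i\sum_{a<b}\partial^2_{i,M_{ab}}\Lambda .$$
Write $F=\mathbb E_Y\int\Lambda\log\Lambda\,d(\mathrm{Haar}\otimes\nu)^n$ and integrate by parts in the $U_i$. This gives
$$2s(d-1)\,\partial_sF=\sum_i\sum_{a<b}\mathbb E(\partial_{i,M_{ab}}\log\Lambda)^2\ge0.$$

Now $\partial_{i,M}\log\Lambda$ is the posterior mean of $\langle M\theta,b_i(\theta)\rangle$. Its square is the posterior mean of $\langle M\Theta,b_i(\Theta)\rangle\langle M\theta,b_i(\theta)\rangle$. By (9) and (8),
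$$2s(d-1)\,\partial_sF=\mathbb E[RS]+o(d^2)\ge\alpha\,\mathbb ES-C\omega d^2-o(d^2).\tag{10}$$

**Step 3: a lower bound on $\mathbb ES$.** Condition on $\Theta$, let $\Pi$ be the projection onto $\Theta^\perp$, and take $M$ with $M\Theta=0$. The conditional law of $(Z,Y)$ is invariant under $U_i\mapsto U_ie^{xM}$. Hence $\partial_{i,M}\langle Mb_i(\Theta),m\rangle$ has conditional mean zero. Moreover,
$$\partial_{i,M}b_i(\Theta)=-Mb_i(\Theta),\qquad\partial_{i,M}m=\mathbb E\big[(\theta-m)\langle M\theta,b_i(\theta)\rangle\mid Z,Y\big].$$
It follows that
$$\mathbb E\big[\langle M^2b_i(\Theta),m\rangle\mid\Theta\big]=\mathbb E\big[\langle Mb_i(\Theta),\theta-m\rangle\langle M\theta,b_i(\theta)\rangle\mid\Theta\big].$$

Sum over $i$ and over the $M_{ab}$ built from an orthonormal basis of $\Theta^\perp$. These satisfy $\sum_{a<b}M_{ab}^2=-(d-2)\Pi$. Using (9) inside $\Theta^\perp$ and averaging over $\Theta$, we get
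$$
(d-2)\sum_i\mathbb E\langle b_i(\Theta),m\rangle=\mathbb E\big[S\,\langle\theta,\Pi(\theta-m)\rangle\big]-\mathbb E\sum_i\langle b_i(\Theta),\theta\rangle\langle b_i(\theta),\Pi(\theta-m)\rangle .
$$
The last term is $o(d^2)$ by (8). In the first term on the right,
$$\langle\theta,\Pi(\theta-m)\rangle=1-\langle\theta,m\rangle-R\,(R-\langle\Theta,m\rangle).$$
Both $\langle\theta,m\rangle$ and $\langle\Theta,m\rangle$ are conditional expectations of $R$. So this expression is within $3\omega$ of $1-\alpha$ in $L^1$.

For the left side, apply (2) to the posterior density, which is proportional to $e^{\lambda\sqrt d\langle Y,\cdot\rangle}\prod_i\ell_i$. Since $\Pi Y=\Pi N$,
$$\sum_i\mathbb E\langle b_i(\Theta),m\rangle=(d-1)\alpha-\lambda\sqrt d\,\mathbb E\langle\Pi N,m\rangle\ge(d-1)\alpha-\lambda d .$$
Altogether,
$$(1-\alpha)\,\mathbb ES\ge d^2\big(\alpha-\lambda-C\omega-o(1)\big).\tag{11}$$

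**Conclusion.** Multiply (10) by $1-\alpha$ and insert (11):
$$2s(1-\alpha)(d-1)\,\partial_sF\ge d^2\big(\alpha^2-\lambda-C\omega-o(1)\big).$$
Since $\partial_sF\ge0$, $s(1-\alpha)\le D$ and $\alpha\ge1-D/s\ge0$, the lemma follows. ∎

## 4 Other families of protocols

### 4.1 Unrestricted non-interactive protocols

**Theorem 2.** *Under (1), uniformly in $n\ge1$,*
$$(1-o(1))\,\psi_0^{-1}(t)\le\mathsf{Err}^\star\le(1+o(1))\,\psi^{-1}(t).$$
*If $t\le\log2$, then $\mathsf{Err}^\star=e^{-t}+o(1)$.*

Since $\psi_0<\psi$ on $(0,1)$, the last statement shows that the exact formula of Theorem 1 cannot extend to all protocols. The protocol behind it assigns disjoint blocks of coordinates to users, as in permutation compressors [STR22]. It runs PrivUnit inside each block, as in [AFN+23].

*Proof.* The displayed bounds follow from Proposition 2 and Theorem 1. It remains to achieve error $e^{-t_0}+o(1)$ when $0<t_0\le\log2$.

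Let $k=\lfloor d/n\rfloor$, so that $k\to\infty$ and $2\varepsilon/k\to t_0$. Use a public Haar rotation to choose mutually orthogonal $k$-dimensional subspaces, with projections $\Pi_1,\dots,\Pi_n$. User $i$ applies the randomizer of Lemma 2.1 in her subspace to $\Pi_iv_i/\|\Pi_iv_i\|$, using a fixed vector if the projection vanishes. She sends the resulting unit vector $u_i$. With $\beta_0=1-e^{-t_0}\le1/2$, the server outputs
$$\mathcal A=\sqrt{\beta_0/n}\,\sum_iu_i .$$

By orthogonality, $\|\mathcal A\|^2=\beta_0$. By symmetry, $\mathbb Eu_i=\sqrt\beta\,\mathbb E\|\Pi_iv_i\|\,v_i$. Here $\beta\ge\beta_0-o(1)$, and $\mathbb E\|\Pi_iv_i\|=(1-o(1))/\sqrt n$ does not depend on $i$ or $v_i$. Thus $\mathbb E\mathcal A=\beta'\bar v$ with $\beta'\ge\beta_0-o(1)$, and
$$\mathbb E\|\mathcal A-\bar v\|^2=\beta_0+(1-2\beta')\|\bar v\|^2\le1-\beta_0+o(1).\qquad∎$$

### 4.2 PrivUnit with arbitrary aggregation

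The gain of PrivList cannot be obtained by post-processing PrivUnit. It requires messages other than a single vector.

**Theorem 3.** *Consider invariant protocols whose messages lie in $\mathbb R^d$, with the usual action of $O(d)$. Under (1), their optimal error is $(1+o(1))/(1+t)$. It is attained by PrivUnit with a rescaled average.*

*Proof.* If the estimate in (3) has variance $V$, dividing it by $1+V$ gives error at most $V/(1+V)$. This proves the upper bound. For the lower bound, Proposition 2 covers $t_0\in\{0,\infty\}$, so assume $0<t_0<\infty$.

Give every user the same input $\Theta\sim\sigma$. The law of $(\Theta,Z)$ is $O(d)$-invariant, so reflecting $\Theta$ through $\operatorname{span}(Z_1,\dots,Z_n)$ preserves it. Hence $\mathbb E[\Theta\mid Z]$ lies in that span. The error is therefore at least the expected squared distance from $\Theta$ to the span.

Let $u_i=Z_i/\|Z_i\|$, chosen uniformly if $Z_i=0$. Write $u_i=a_i\Theta+\sqrt{1-a_i^2}\,w_i$. Given $\Theta$, the $w_i$ are independent uniform unit vectors in $\Theta^\perp$. By privacy, $u_i$ has conditional density at most $e^\varepsilon$ relative to $\sigma$. The standard cap bound then gives $P(|a_i|>x)\le2e^{\varepsilon-dx^2/2}$. Consequently
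$$\mathbb E\|a\|^2\le\frac{2n(\varepsilon+2)}d=t+o(1),\qquad\max_i|a_i|\to0\ \text{in probability}.$$

Represent the $w_i$ as normalized Gaussian vectors. By Fact 1, the least singular value of $(w_1,\dots,w_n)$ tends to $1$ in probability. So with probability $1-o(1)$, for all $x\in\mathbb R^n$,
$$\Big\|\Theta-\sum_ix_iu_i\Big\|^2\ge(1-\langle x,a\rangle)^2+(1-o(1))\|x\|^2\ge\frac{1-o(1)}{1+\|a\|^2}.$$
Jensen's inequality completes the proof. ∎

The same tail bound gives $\beta\le\mathbb Ea_i^2\le2(\varepsilon+2)/d$ for every instance of PrivUnit. With (3) and [AFT22, Theorem 2], this shows that the optimal unbiased error is $(1+o(1))/t$, as in the first row of the table.

## A Missing details for PrivList (Section 3)

### A.1 Proof of Lemma 3.1

Write $g_k=a_kv+g_k^\perp$. The $g_k^\perp$ are independent standard Gaussian vectors in $v^\perp$, independent of $(a_k)$. Let $a^*=\max_ka_k$ and
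$$\pi=P(N(0,1)\ge\gamma)\sim\frac{e^{-\gamma^2/2}}{\gamma\sqrt{2\cdot 3.14159\ldots}} .$$
Our parameters give $L\pi\to0$ and $e^{\varepsilon'}L\pi\to\infty$.

Under the Gaussian law, the event $a^*\ge\gamma$ has probability $(1-o(1))L\pi$. So the law of $(a_k)$ is a mixture of the Gaussian law conditioned on this event, with weight $1-o(1)$, and the unconditioned Gaussian law.

In the first component, a union bound gives $P(a^*>\gamma+x)\le2e^{-\gamma x}$ for $x\ge0$ and large $\gamma$. In the second, $\mathbb E(a^*)^2=O(1+\log L)=O(\gamma^2)$. Hence $\mathbb E(a^*-\gamma)^2=o(\gamma^2)$. Take an independent $z\sim N(0,1)$ and set
$$\xi=(g^*)^\perp+zv,\qquad\rho=(a^*-\gamma-z)/\gamma.$$
This proves the first claim.

Since $L\pi\to0$, with probability $1-o(1)$ exactly one $a_k$ is at least $\gamma$. Condition on this event and on the index. Then
$$|\langle c,g^*\rangle|\ge\gamma\sqrt{q+\eta}-|\langle c,(g^*)^\perp\rangle|,$$
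which exceeds $\gamma\sqrt{q+\eta/2}$ with probability $1-o(1)$. Each decoy is a standard Gaussian vector conditioned on an event of probability at least $1/2$. The probability that some decoy reaches this threshold is thus at most $4Le^{-(q+\eta/2)\gamma^2/2}=o(1)$. ∎

### A.2 Proof of Lemma 3.5

The argument follows the perturbation method of [BM19]. Write $\mathbb E_\theta$ for the average over $\theta$ with $(\Theta,Z,N)$ fixed. Define
$$\phi(\lambda)=\lambda^2+\frac1d\log\int e^{\lambda^2d\langle\Theta,x\rangle+\lambda\sqrt d\langle N,x\rangle}\prod_i\ell_i(x)\,d\sigma(x),\qquad G=2\lambda R+\frac{\langle N,\theta\rangle}{\sqrt d}.$$
Differentiation gives
$$\phi'=2\lambda+\mathbb E_\theta G,\qquad\phi''=2+2\langle\Theta,m\rangle+d\,\mathbb E_\theta(G-\mathbb E_\theta G)^2 .\tag{12}$$
In particular $\phi$ is convex.

**Reduction to $G$.** For bounded $g=g(\Theta,\theta)$, Gaussian integration by parts gives
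$$\mathbb E[g\langle N,\theta\rangle]=\lambda\sqrt d\;\mathbb E[g\,(1-\langle\theta,m\rangle)].$$
Taking $g=1$ yields $\mathbb EG=\lambda(1+\alpha)$. Hence $\bar\phi=\mathbb E\phi$ satisfies $0\le\bar\phi'\le4$ on $(0,1)$. Taking $g=R$, and using $\mathbb E[R\langle\theta,m\rangle]=\mathbb E\langle\theta,m\rangle^2\le\mathbb ER^2$, yields
$$\operatorname{Cov}(R,G)=\lambda\big(2\,\mathbb ER^2-\mathbb E\langle\theta,m\rangle^2-\alpha^2\big)\ge\lambda\omega^2 .$$
Since $|R|\le1$,
$$\lambda\omega^2\le\mathbb E|G-\mathbb EG|\le\mathbb E|G-\mathbb E_\theta G|+\mathbb E|\phi'-\bar\phi'|.\tag{13}$$

**The first term.** By (12),
$$\int_{\lambda_0}^{2\lambda_0}\mathbb E(G-\mathbb E_\theta G)^2\,d\lambda\le\frac4d.$$

**The second term.** Given $\Theta$, the variables $Z_1,\dots,Z_n,N$ are independent. Changing one $Z_i$ changes $\phi$ by at most $2\varepsilon/d$, and $\phi$ is $d^{-1/2}$-Lipschitz in $N$. By rotation invariance, $\mathbb E[\phi\mid\Theta]$ is constant. The Efron–Stein and Gaussian Poincaré inequalities give
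$$\operatorname{Var}\phi(\lambda)\le\kappa:=\frac{n\varepsilon^2}{d^2}+\frac1d=\frac{t^2}{4n}+\frac1d\to0 .$$
For $0<x<\lambda_0$, comparing the derivative of a convex function with its difference quotients gives
$$\mathbb E|\phi'(\lambda)-\bar\phi'(\lambda)|\le\bar\phi'(\lambda+x)-\bar\phi'(\lambda-x)+3\sqrt\kappa/x .$$
The integral of the right side over $[\lambda_0,2\lambda_0]$ is at most $8x+3\sqrt\kappa/x$. Choosing $x=\kappa^{1/4}$ makes this $o(1)$.

None of these bounds depends on $s$. The lemma now follows from (13) and Cauchy–Schwarz. ∎
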